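# One Swap at One Site

Claude

*Autonomous unpublished manuscript*

**A short proof that biological invariance is not identifiable from multisite clinical data**

**Background.** The central theorem of Shahin and colleagues [1] says that the joint law of outcome, learned representation, and site does not determine whether the outcome depends on latent physiology in the same way at every site. Their construction applies when an observable invariance test fails. Further arguments produce models that fail the test and treat those that pass it.

**Methods.** We store the outcome as a label in the latent state. At one site we swap two labels and let the outcome mechanism swap them back.

**Results.** The swap changes no observed record, but it destroys invariance whenever two patients at different sites can share a representation and differ in outcome. One construction thus supplies both models of the theorem, whatever the result of the test. The condition is also necessary.

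**Conclusions.** The identification limit can be proved without computing a posterior or an outcome rate. For discrete data it depends only on which records are possible.

This note gives definitions (Section 1), related work (Section 2), the proof (Section 3), further results that the proof does not need (Section 4), a worked example (Section 5), and a comparison with the original argument (Section 6). The target is Theorem 3 of [1]. The single-dataset result of that paper, its Theorem 1, is a separate statement and is not treated. Assumption numbers follow [1], and "SI" refers to its Supplementary Information.

## 1 Notation and definitions

The observed variables are an outcome $Y$, a representation $Z$, and a site $E$. The physiological state $Z^\star$ is latent. There are finitely many sites, each of positive probability, and there are at least two sites and two possible outcomes. All spaces are standard Borel and all sets are measurable.

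The phrase "for some $z$" means "for all $z$ in a set of positive probability," and likewise for $z^\star$. For a discrete variable, one value of positive probability suffices. A value $z$ *occurs at* site $e$ if $P(E=e\mid Z=z)>0$, and the same term is used for states.

### 1.1 Model class and assumptions

**Definition 1 (model class [1]).** A model in $\mathcal M$ consists of a latent state space, which may be chosen freely, and mechanisms

$$E:=f_E(U_E),\qquad Z^\star:=f_{Z^\star}(E,U_{Z^\star}),\qquad Z:=f_Z(Z^\star,U_Z),\qquad Y:=f_Y(Z^\star,E,U_Y),$$

with independent noise variables. The kernels $p(z^\star\mid e)$, $p(z\mid z^\star)$, and $p(y\mid z^\star,e)$ are the *case mix*, the *channel*, and the *outcome mechanism*.

**Definition 2 (identifiability).** We write $M_1\sim M_2$ when two models generate the same law of $(Y,Z,E)$. A property is *identifiable* over $\mathcal M$ if no such pair disagrees about it.

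Table 1 lists the relevant assumptions. Only Assumption 4 enters the main proof.

*Table 1: Assumptions of [1] used in this note.*

| Assumption | Content |
|---|---|
| 4 (biological invariance) | For almost every $z^\star$, the outcome law $p(\cdot\mid z^\star,e)$ is the same at all sites where $z^\star$ occurs. |
| 5 (case-mix heterogeneity) | The law of $Z^\star$ is not the same at every site. |
| 6a (exclusion) | Given $(Z^\star,E)$, the outcome is independent of the representation and of test ordering. This is built into $\mathcal M$. |
| 6b (representation sufficiency) | $Z^\star\perp\!\!\!\perp E\mid Z$ on the values of $Z$ that occur at every site. |
| 7 (lossy representation) | $Z^\star$ is not almost surely a function of $Z$. |

### 1.2 The invariance test and discordance

The *invariance test* of [1] asks whether the law of $Y$ given $(z,e)$ is free of $e$, for those $z$ that occur at every site. It fails exactly when there are sites $e\ne e'$ and a set $A$ of outcomes with

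$$P(Y\in A\mid z,e)>P(Y\in A\mid z,e')\quad\text{for some $z$ that occurs at every site.}\tag{1}$$

One set $A$ serves for a positive-probability set of $z$, because laws on a standard Borel space are determined by a countable algebra of sets. The proof uses a weaker condition.

**Definition 3 (discordance).** A law $P$ of $(Y,Z,E)$ is *discordant* if there are sites $e\neq e'$ and a set $A$ of outcomes with

$$P(Y\in A,\,E=e\mid z)>0\quad\text{and}\quad P(Y\notin A,\,E=e'\mid z)>0\quad\text{for some }z.\tag{2}$$

In words, two patients at different sites can have the same representation and different outcomes. If $Y$ is discrete, countable additivity gives single outcomes $y\in A$ and $y'\notin A$ with

$$P(Y=y,\,E=e\mid z)>0\quad\text{and}\quad P(Y=y',\,E=e'\mid z)>0\quad\text{for some }z.\tag{3}$$

## 2 Review of related work

### 2.1 The original argument

Shahin and colleagues start from an invariant model that fails the test and collapse its latent state onto the representation [1, Lemma 1]. The new model has $Z^\star=Z$ and takes the observed conditional law $p(y\mid z,e)$ as its outcome mechanism, so the failed test becomes a failure of Assumption 4. A Bayes calculation shows that suitable starting models exist (their Proposition 2), and a theorem on zero sets of polynomials shows that they are generic (their Proposition 3). Passed tests are handled by a separate perturbation, for binary $Y$ and finite $Z$ (their Proposition 1). We know of no other proof.

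We take the statement of their Theorem 3 from the abstract and introduction of [1], and the account of its proof from the SI; the text of their Section 4.3 was not available to us. The additional properties that the SI obtains for the second model are proved in Proposition 2 below.

### 2.2 Latent states seen through proxies

It is well known that an independence given a latent variable need not survive conditioning on a noisy proxy instead [2]. Sajadi gives two Gaussian models that have the same observed law and disagree about such an independence [3]. Suppes and Zanotti showed that a deterministic hidden variable can always make observables conditionally independent [4]. In the present setting that idea is the choice $Z^\star=(Y,Z)$, which appears as SI Remark 1 of [1]. Our unswapped model is exactly that model.

### 2.3 Relabeling arguments

Latent-class models are identified at best up to a permutation of the class labels [5, 6]. That ambiguity is usually harmless, because one permutation is applied to the whole population. Here the permutation depends on the site. For a binary outcome it is addition modulo 2, a standard ingredient of counterexamples to causal identification [7].

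### 2.4 The gap this note addresses

The collapse is short, but it produces a violation only when observed outcome rates differ between sites. This is why the original argument must analyze those rates and split into cases. The contribution here is the observation that a site-dependent relabeling needs no difference in rates, and that it applies to exactly those laws for which invariance is undetermined.

## 3 Non-identifiability of biological invariance: statement and proof

Part (ii) below is Theorem 3 of [1]. It follows from the stronger part (i).

**Theorem 1 (biological invariance is not identifiable).**

*(i) Every discordant law is generated by a model in $\mathcal M$ that satisfies Assumption 4, and also by one that violates it.*

*(ii) If $M_1\in\mathcal M$ satisfies Assumption 4 and fails the invariance test, then some $M_2\in\mathcal M$ with $M_2\sim M_1$ violates Assumption 4. Such $M_1$ exist, so Assumption 4 is not identifiable over $\mathcal M$.*

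*Proof.* (i) Let $P$ be discordant, and suppose first that $Y$ is discrete. Give each site $d$ a permutation $\sigma_d$ of the outcomes. Draw $E$ from its law under $P$, draw $(Y_0,Z_0)$ from the law of $(Y,Z)$ at that site, and set

$$Z^\star=(L,Z_0):=\bigl(\sigma_E(Y_0),\,Z_0\bigr),\qquad Z:=Z_0,\qquad Y:=\sigma_E^{-1}(L).\tag{4}$$

This is a model in $\mathcal M$. Since $(Y,Z)=(Y_0,Z_0)$, it generates $P$ for every choice of permutations.

If every $\sigma_d$ is the identity, then $Y=L$ at every site, and Assumption 4 holds. Now let $\sigma_{e'}$ alone swap the outcomes $y$ and $y'$ of Eq. (3). By that equation, the state $(y,z)$ occurs at both $e$ and $e'$. Its outcome is $y$ at $e$ and $y'$ at $e'$, so Assumption 4 fails.

If $Y$ is not discrete, the unswapped model works unchanged. For the other model, apply the swap to the binary outcome $B=\mathbf 1[Y\in A]$, and let the outcome mechanism finish by drawing $Y$ from $P(\cdot\mid B,Z,E)$. This is allowed because $B$ and $Z$ are functions of $(Z^\star,E)$. The model generates $P$, and the state $(1,z)$ gives $Y\in A$ at $e$ and $Y\notin A$ at $e'$.

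(ii) In Eq. (1) the left side is positive and the right side is below 1, which gives Eq. (2). A law that fails the test is therefore discordant, and (i) supplies $M_2$. Applied to any such law, for example one with constant $Z$ and different outcome laws at two sites, (i) also supplies an $M_1$. □

**Interpretation.** Take two patients at different hospitals who have the same representation, one of whom survives and one of whom dies. The unswapped model gives them different physiology. The swapped model gives them the same physiology and attributes the difference to the hospitals. Their records are identical under the two accounts.

## 4 Exact scope and auxiliary assumptions: additional results

The hypothesis of Theorem 1(i) cannot be weakened.

**Proposition 1 (discordance is necessary).** *If a model in $\mathcal M$ violates Assumption 4, its observed law is discordant. Hence an observed law leaves Assumption 4 undetermined if and only if it is discordant.*

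*Proof.* As in Eq. (1), a violation gives sites $e\ne e'$ and a set $A$ such that $P(Y\in A\mid z^\star,e)>P(Y\in A\mid z^\star,e')$ for some $z^\star$ that occurs at both sites. Therefore

$$m(z^\star):=\min\bigl\{P(Y\in A,\,E=e\mid z^\star),\;P(Y\notin A,\,E=e'\mid z^\star)\bigr\}$$

has positive mean. In $\mathcal M$ we have $Z\perp\!\!\!\perp(Y,E)\mid Z^\star$, so both probabilities in Eq. (2) are at least $\mathbb E[m(Z^\star)\mid Z=z]$. This function of $z$ also has positive mean, so it is positive for some $z$. The last sentence of the proposition follows with Theorem 1(i). □

For discrete data, the only exceptional laws are those in which the outcome is constant within every representation cell shared by two or more sites.

**Corollary 1 (genericity for finite spaces).** *Fix finite spaces. Every invariant model with strictly positive case mix, channel, and outcome mechanism is equivalent to a non-invariant model. The exceptional parameter values therefore have Lebesgue measure zero.*

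*Proof.* Positive kernels make every $p(y,z,e)$ positive, so Theorem 1(i) applies. All other parameter values lie on the boundary of a product of simplices. □

The swapped model need not satisfy Assumption 6b. To obtain that property as well, we replace the swap of two labels by the reflection $u\mapsto1-u$ of a uniform label, the device known as antithetic sampling [8]. Adjoining an independent label to $Z$ follows Proposition 1 and SI Remark 2 of [1]. The next result contains the conclusions of both.

**Proposition 2 (the non-invariant model can satisfy the other assumptions).** *Every discordant law is generated by a model in $\mathcal M$ that violates Assumption 4 and satisfies Assumptions 6a, 6b, and 7. The model also satisfies Assumption 5 if the law of $Z$ differs between sites.*

*Proof.* Take $e,e',A$ from Eq. (2) and write $r_d(z):=P(Y\in A\mid z,d)$. Draw $(Z,E)$ from $P$, and let $Z^\star:=(U,Z)$ with $U$ uniform on $(0,1)$ and independent of $(Z,E)$. The channel reads off $Z$. Put $\sigma_{e'}(u):=1-u$, and $\sigma_d(u):=u$ for $d\neq e'$. The outcome mechanism computes

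$$B:=\mathbf 1[\sigma_E(U)<r_E(Z)]$$

and draws $Y$ from its law under $P$ given $Z$, $E$, and $\mathbf 1[Y\in A]=B$. Since $\sigma_E(U)$ is uniform given $(Z,E)$, the model generates $P$.

Consider the states $(u,z)$ with $z$ as in Eq. (2) and $u<\min\{r_e(z),\,1-r_{e'}(z)\}$. They form a set of positive probability and occur at both sites. They give $Y\in A$ at $e$ and $Y\notin A$ at $e'$, so Assumption 4 fails.

Assumption 6a holds throughout $\mathcal M$. Assumptions 6b and 7 hold because $U$ is non-constant and independent of $(Z,E)$. The claim about Assumption 5 holds because $Z$ is a coordinate of $Z^\star$. □

**Remark 1 (the full observed record).** Theorem 1(i) starts from an observed law and puts no restriction on $Z$. We may therefore let $Z$ include the ordering indicators and the encoded laboratory values, even when ordering practice differs by site. This gives the non-identifiability conclusion of SI Corollary 2 of [1].

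## 5 A worked example

We use the observed table of SI Section S5 of [1], in which $Y$, $Z$, and $E$ are binary.

**Step 1 (no swap).** Use the observed table at each site as the case mix of $Z^\star=(L,Z)$, and set $Y:=L$.

**Step 2 (swap).** At site 1, exchange the entries for $L=0$ and $L=1$, and set $Y:=1-L$ there.

*Table 2: Two models for one observed table. Columns are values of $(Y,Z)$ in the observed rows and of $(L,Z)$ in the model rows.*

| | Site | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ | Outcome mechanism |
|---|---|---|---|---|---|---|
| Observed | 0 | 0.23 | 0.11 | 0.15 | 0.51 | |
| | 1 | 0.51 | 0.15 | 0.11 | 0.23 | |
| Invariant model | 0 | 0.23 | 0.11 | 0.15 | 0.51 | $Y=L$ |
| | 1 | 0.51 | 0.15 | 0.11 | 0.23 | $Y=L$ |
| Swapped model | 0 | 0.23 | 0.11 | 0.15 | 0.51 | $Y=L$ |
| | 1 | 0.15 | 0.51 | 0.23 | 0.11 | $Y=1-L$ |

No arithmetic is needed to check the table. The two models share a latent space and a channel, every state occurs at both sites, and both models satisfy Assumptions 5 and 7. The same construction with constant $Z$ gives a pair in which physiology is binary.

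## 6 Discussion

### 6.1 What has been simplified

*Table 3: The steps of the two arguments.*

| Task | Argument in [1] | Argument here |
|---|---|---|
| Build a non-invariant model | Collapse, using the conditional law $p(y\mid z,e)$ | Swap two labels |
| Check equivalence | Recombine the kernels into the observed law | $\sigma^{-1}(\sigma(Y_0))=Y_0$ |
| Exhibit the invariant model | Bayes calculation, or a second construction | Omit the swap |
| Show ambiguity when the test passes | Separate perturbation | No separate case |
| Cover almost all parameters | Zero sets of polynomials | Positive tables are discordant |

The shortest proof that we can assemble from [1] combines its Lemma 1 with its SI Remark 1. That proof uses two constructions on different latent spaces, verifies each one, and reaches only laws that fail the test. Eq. (4) is one construction with one verification, and it leads to every law for which the conclusion is true.

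### 6.2 Limits of the comparison

The collapse is itself only a few lines long. For the first sentence of Theorem 1(ii) taken alone, the swap uses less but is not shorter; the saving comes in the complete argument. For non-discrete outcomes one conditional draw is still needed. If the test fails and the second model must satisfy Assumption 6b, the collapse is at least as short as Proposition 2.

Propositions 2 and 3 of [1] also describe when case mix produces an observable gap between sites. That question matters for sensitivity analysis, and those results are bypassed here rather than reproved. Finally, the models of Eq. (4) are logical witnesses within $\mathcal M$ and are not offered as realistic physiology. Restrictions that tie the latent labels to a common measurement at every site, such as those behind the positive results of [1], can exclude them.
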